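# Instability under arbitrarily weak photon loss of reservoirs engineered with two or more polynomial phase gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rouchon and Sarlette proved that a truncated oscillator with photon loss and a full-rank equilibrium converges globally. They applied this to a reservoir that is a damped oscillator seen through a unitary change of frame, and justified the truncation by the expectation that photon loss cannot drive such dynamics to infinite energy. We decide when this expectation holds, for all one-mode frames made of Gaussian unitaries and polynomial phase gates. If the frame needs at most one non-Gaussian gate, an equilibrium exists at every loss rate. If it needs two or more, then at every positive loss rate the trace of the minimal solution decays exponentially, uniformly in the initial state. Unless the frame has exactly two gates, both cubic, the decay persists under every piecewise constant Hamiltonian control that is form-bounded by the damping, whatever its strength. This exception is necessary. Meanwhile, every large enough truncation of the uncontrolled equation converges globally to a full-rank equilibrium.

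## 1 Introduction

Reservoir engineering [1] stabilizes quantum states by tailored dissipation. One design conjugates a damped oscillator by a unitary $U$, so that the channel $\mathbf b=U\mathbf aU^\dagger$ brings every state to $U|0\rangle$. The cat reservoir of [2] has this form in the continuous-time limit, and so does the cubic phase state preparation of [3]. Photon loss adds a second channel, the annihilation operator $\mathbf a$. Rouchon and Sarlette [4, Theorem V.5] showed that a Fock-truncated Lindblad equation with this channel converges globally whenever it has a full-rank equilibrium. They argued on physical grounds that truncating is harmless, since loss should not make a stabilizing dynamics send population to infinite energy, and they asked for tools in infinite dimension. Wolff, Malz and Trivedi [5] have since characterized the finite-dimensional dissipators that contract under every time-dependent Hamiltonian. Truncated photon loss is one of them.

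*We show that this picture can fail completely on the full Fock space, and we determine exactly when it does among frames made of Gaussian unitaries and polynomial phase gates.* With at most one non-Gaussian gate there is always an equilibrium. With two or more, any positive loss rate sends the whole state to infinite energy, in the sense that the minimal solution loses its trace exponentially fast. Except for two cubic gates, no control in the class of Section 2 prevents this. An example is
$$\sqrt2\,\mathbf b=Q+g(P-gQ^2)^3+i(P-gQ^2),\qquad g\neq0, \tag{1}$$
whose target is arbitrarily close to the vacuum for small $g$. The Kerr frame of [4] is not a counterexample, since it preserves photon number and has an explicit equilibrium.

Known positive results in infinite dimension rest on a priori moment bounds [6, 7]. Explosion of Lindblad equations is classical [8, 9], and photon gain can rule out equilibria, as in the hardness construction of [10]. Circuits of cubic gates can raise the energy doubly exponentially, and strong loss between the gates stops this growth [11]. Sums of rapidly mixing finite-dimensional generators can mix slowly [12]. In our setting each channel is unitarily equivalent to pure loss, and their sum explodes at every ratio of rates. We know of no earlier example of this.

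Several ideas are borrowed. The weighted sum of ordered eigenvalues in Section 3 adapts the consensus argument of Hendrickx and Tsitsiklis [13]. The group commutator estimates follow Hörmander [14], and the normal form is that of compositions of Hénon maps [15]. A related expansion property of linear phase-space maps appears in [16]. Our existence argument is a Galerkin version of the Lyapunov criterion of [17].

Section 2 defines the model and its solutions. Section 3 builds a Lyapunov function that certifies escape. Section 4 states and proves the classification, and Section 5 applies it to the truncated equations of [4].

## 2 Reservoirs seen through a polynomial frame

Let $\mathcal H=L^2(\mathbb R)$, with Schwartz space $\mathcal S$, and let $[Q,P]=i$, $\mathbf a=(Q+iP)/\sqrt2$, $\mathbf N=\mathbf a^\dagger\mathbf a$. For operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and product. With $\mathcal D[L]\rho=L\rho L^\dagger-\frac12(L^\dagger L\rho+\rho L^\dagger L)$, we study
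$$\tfrac{d}{dt}\rho=\mathcal L\rho=-i[H,\rho]+\kappa\,\mathcal D[\mathbf b]\rho+\kappa_c\,\mathcal D[\mathbf a]\rho,\qquad \mathbf b=U\mathbf aU^\dagger, \tag{2}$$
where $\kappa,\kappa_c>0$. Constants $c,C>0$ may change from line to line and may depend on $U,\kappa,\kappa_c$.

### 2.1 Frames

**Definition II.1:** *A polynomial frame is a unitary*
$$U=\Gamma_0\,e^{iV_1(Q)}\,\Gamma_1\cdots e^{iV_k(Q)}\,\Gamma_k,$$
*where the $\Gamma_j$ are Gaussian unitaries, displacements included, and the $V_j$ are real polynomials. We take $k$ minimal and call it the depth. We set $m_j=\deg V_j-1\ge2$ and $d=m_1\cdots m_k$.*

Thus $k\ge2$ implies $d\ge4$, with equality only for two cubic gates. Example (1) comes from $U=e^{igQ^3/3}e^{igP^4/4}$, with $k=2$ and $d=6$.

**Lemma II.2:** *For $k\ge1$ there are self-adjoint polynomials $x_0,\dots,x_{k+1}$ in $Q,P$ and real polynomials $W_j$, with $\deg W_j'=m_j$, such that*
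$$x_{j-1}+x_{j+1}=W_j'(x_j),\qquad 1\le j\le k. \tag{3}$$
*Each pair $(x_j,x_{j+1})$ is conjugate to $(Q,P)$ by a unitary preserving $\mathcal S$. The operators $1,x_0,x_1$ have the same span as $1,\mathbf a,\mathbf a^\dagger$, and $1,x_k,x_{k+1}$ have the same span as $1,\mathbf b,\mathbf b^\dagger$. Finally, $\mathbf b$ has degree $d$, and its normal-ordered coefficient of $\mathbf a^{\dagger d}$ is nonzero.*

*Proof:* Let $U_j=\Gamma_0e^{iV_1(Q)}\cdots\Gamma_{j-1}$, so that $U_{k+1}=U$. Let $\mathcal A_j$ be the real span of $1$, $q_j=U_jQU_j^\dagger$ and $p_j=U_jPU_j^\dagger$. Then $\mathcal A_{j+1}$ is spanned by $1$, $q_j$ and $p_j-V_j'(q_j)$. For $1\le j<k$ the constant $[q_j,q_{j+1}]$ is nonzero, since otherwise two gates could be merged.

Choose $x_j=\lambda_jq_j$ for $1\le j\le k$, with $\lambda_j$ real, together with $x_0\in\mathcal A_1$ and $x_{k+1}\in\mathcal A_{k+1}$, so that $[x_j,x_{j+1}]=i$ throughout. Up to affine functions of $q_j$, we have $x_{j-1}=-p_j/\lambda_j$ and $x_{j+1}=(p_j-V_j'(q_j))/\lambda_j$. This gives (3). Every canonical pair in $\mathcal A_j$ is a Gaussian image of $(q_j,p_j)$.

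By induction on (3), the top-degree part of $x_{j+1}$ is a nonzero multiple of $x_1^{m_1\cdots m_j}$. The coefficient of $x_{k+1}$ in $\mathbf b$ is nonzero because $[\mathbf b,\mathbf b^\dagger]=1$. The coefficient of $\mathbf a^\dagger$ in $x_1$ is nonzero because $x_1$ is self-adjoint and nonconstant. $\square$

### 2.2 Minimal solution

Put $L_1=\sqrt{\kappa_c}\,\mathbf a$, $L_2=\sqrt\kappa\,\mathbf b$ and $\gamma=\kappa+\kappa_c$. Let $K$ be the Friedrichs extension of $\frac12\sum_lL_l^\dagger L_l$ from $\mathcal S$, and let $\mathcal K$ be its form domain. On $\mathcal K$,
$$\textstyle\sum_l\|L_l^\dagger\psi\|^2=\sum_l\|L_l\psi\|^2+\gamma\|\psi\|^2. \tag{4}$$

A Hamiltonian is *admissible* if it is a bounded symmetric form on $\mathcal K$, with any bound. All bounded operators and all quadratic Hamiltonians are admissible. An *admissible control* is a piecewise constant admissible $H(t)$, with arbitrary instantaneous unitaries allowed at the switching times. These times must be finite in number on bounded intervals.

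We use the standard minimal solution [8, 9]. Let $G=-iH-K$, defined through its form. For $0<r<1$ and bounded $Y$, let $Y_r(t)$ solve
$$\langle\psi,Y_r(t)\psi\rangle=\langle e^{tG}\psi,Ye^{tG}\psi\rangle+r\int_0^t\sum_l\langle L_le^{sG}\psi,Y_r(t-s)L_le^{sG}\psi\rangle\,ds. \tag{5}$$
Since $\int_0^\infty\sum_l\|L_le^{sG}\psi\|^2ds\le\|\psi\|^2$, the integral term is a contraction of ratio $r$. Hence (5) has a unique locally bounded solution, given by iteration. If $0\le Y\le1$, then $0\le Y_r(t)\le1$ and $Y_r(t)$ increases with $r$.

The minimal solution is defined by $\mathrm{Tr}(\rho(t)Y)=\lim_{r\uparrow1}\mathrm{Tr}(\rho(0)Y_r(t))$, and controls act by composition. The defect $1-\mathrm{Tr}\rho(t)$ is the probability of explosion, that is, of infinitely many jumps by time $t$. An *equilibrium* is a density operator that is constant under this evolution.

Let $\mathcal V$ be the space of Hermitian $Y$ such that $(1+K)^{1/2}Y$ is Hilbert–Schmidt. Finite-rank operators built on any dense subspace of $\mathcal K$ are dense in $\mathcal V$. Set
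$$\mathcal E(Y)=\textstyle\sum_l\|[L_l,Y]\|_2^2,\qquad \mathcal L_r^*Y=r\sum_lL_l^\dagger YL_l+G^\dagger Y+YG,$$
where $\mathcal L_r^*$ is read as a bounded bilinear form on $\mathcal V$ and $\mathcal L^*=\mathcal L_1^*$. By Lemma II.2,
$$\|[x_j,Y]\|_2^2\le C\,\mathcal E(Y)\qquad\text{for } j=0,1,k,k+1. \tag{6}$$
Expanding $\mathcal E$ and using (4) gives, for every admissible $H$,
$$2\langle Y,\mathcal L_r^*Y\rangle=r\big(\gamma\|Y\|_2^2-\mathcal E(Y)\big)-2(1-r)\textstyle\sum_l\|L_lY\|_2^2. \tag{7}$$

**Lemma II.3:** *(a) If $Y$ is Hermitian and Hilbert–Schmidt, then $Y_r(t)$ is continuous in Hilbert–Schmidt norm. For $t>0$ it is smooth, lies in $\mathcal V$, and satisfies $\dot Y_r=\mathcal L_r^*Y_r$.*

*(b) Let $\rho$ be a density operator with $\mathrm{Tr}(K\rho)<\infty$. If $\langle\phi,(\mathcal L\rho)\psi\rangle=0$ for all $\phi,\psi$ in a dense subspace of $\mathcal K$, then $\rho$ is an equilibrium.*

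*Proof:* By (7), the form $-\mathcal L_r^*$ is coercive on $\mathcal V$ up to a shift, so it generates an analytic semigroup [18]. Let $Y(t)$ be a trajectory. Differentiating $\langle e^{sG}\psi,Y(t-s)e^{sG}\psi\rangle$ in $s$ shows that it satisfies (5). Uniqueness gives (a).

In (b) we have $\rho\in\mathcal V$, and $\langle\rho,\mathcal L^*Y\rangle=0$ on $\mathcal V$ by density. Hence $|\langle\rho,\mathcal L_r^*Y\rangle|\le2(1-r)\|Y\|\,\mathrm{Tr}(K\rho)$. Apply this along $Y_r(t)$, integrate, and let $r\uparrow1$. $\square$

## 3 A Lyapunov function for escape

For a projector $\Pi$ of rank $n$ with range in $\mathcal K$, define its outflow
$$\mathrm{Out}(\Pi)=\textstyle\sum_l\|\Pi^\perp L_l\Pi\|_2^2.$$
By (4),
$$\textstyle\sum_l\|\Pi L_l\Pi^\perp\|_2^2=\mathrm{Out}(\Pi)+\gamma n,\qquad \mathcal E(\Pi)=2\,\mathrm{Out}(\Pi)+\gamma n. \tag{8}$$

**Proposition III.1:** *Let $w$ be a symmetric linear map on Hermitian Hilbert–Schmidt operators, bounded on $\mathcal V$, with $\frac12\le w\le2$. Fix a family of admissible Hamiltonians and assume:*

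*(A) There are $c,C,\eta>0$ such that, for all $H$ in the family and all $r<1$ close enough to $1$,*
$$2\langle wY,\mathcal L_r^*Y\rangle\le C-c\|Y\|_2^{2+\eta}\qquad(Y\in\mathcal V,\ \|Y\|\le1).$$

*(B) For each $n\ge1$, the infimum of $\mathrm{Out}(\Pi)$ over projectors of rank $n$ is positive.*

*Then $\mathrm{Tr}\rho(t)\le C'e^{-c't}$, with the same $C',c'>0$ for all initial states and all piecewise constant $H(t)$ in the family. If $w$ is the identity, instantaneous unitaries may be inserted as well.*

*Proof:* Take $r\ge\frac12$. Let $Y(t)$ be the Heisenberg evolution with parameter $r$ of a finite-rank projector, under any such control. It suffices to prove $\|Y(t)\|\le C'e^{-c't}$ uniformly, since we can then let $r\uparrow1$ and let the projector increase to the identity.

Let $y_1\ge y_2\ge\dots\ge0$ be the eigenvalues of $Y$, and let $J=\langle Y,wY\rangle$. By (A), $\dot J\le C-c(J/2)^{1+\eta/2}$. Hence $J(1)$ is bounded independently of $J(0)$. Applying (A) to $Y/y_1$, whose Hilbert–Schmidt norm is at least one, also gives
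$$\dot J\le Cy_1^2-c\|Y\|_2^2. \tag{9}$$
Fix these $c$ and $C$, and an integer $n_0\ge8C/c$. Let $\omega>0$ be the infimum of the outflow over ranks $1,\dots,n_0$. Choose $0<\theta\le\frac12$ with $\theta\gamma n_0\le\omega/4$, and put
$$S=\textstyle\sum_{i\le n_0}\theta^iy_i .$$

The $y_i$ are locally Lipschitz between switching times. Consider a time at which they are all differentiable. If $y_i=0$, then $\dot y_i=0$. For $y_i>0$, choose orthonormal eigenvectors $e_i$, which lie in $\mathcal K$, and let $\Pi_n$ project onto $e_1,\dots,e_n$. Ky Fan's maximum principle gives $\frac d{dt}\sum_{i\le n}y_i=\mathrm{Tr}(\Pi_n\dot Y)$. The Hamiltonian drops out of this expression, so
$$\dot y_i=\textstyle r\sum_l\langle L_le_i,YL_le_i\rangle-y_i\sum_l\|L_le_i\|^2 .$$
Write $\delta_n=y_n-y_{n+1}$ and $Y=\sum_n\delta_n\Pi_n$. Then
$$\dot y_i\le r\sum_{n<i}\delta_n\sum_l\|\Pi_nL_le_i\|^2-r\sum_{n\ge i}\delta_n\sum_l\|\Pi_n^\perp L_le_i\|^2 .$$
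Multiply by $\theta^i$ and sum over $i\le n_0$. For $n>n_0$, the coefficient of $r\delta_n$ is nonpositive. For $n\le n_0$, (8) bounds it by
$$\theta^{n+1}\big(\mathrm{Out}(\Pi_n)+\gamma n\big)-\theta^n\,\mathrm{Out}(\Pi_n)\le-\theta^{n_0}\omega/4=:-c_1 .$$
Therefore
$$\dot S\le-\tfrac12c_1(y_1-y_{n_0+1})\le0. \tag{10}$$

Let $\Phi=J+MS^2$ with $M=4C/(\theta c_1)$. If $c\|Y\|_2^2\ge2Cy_1^2$, then (9) and (10) give $\dot\Phi\le-\frac c2\|Y\|_2^2$. Otherwise $y_{n_0+1}^2\le\|Y\|_2^2/n_0\le y_1^2/4$. As $S\ge\theta y_1$, we then have $\frac d{dt}(MS^2)\le-2Cy_1^2$, and the same bound on $\dot\Phi$ follows.

Since $\frac12\|Y\|_2^2\le\Phi\le(2+M)\|Y\|_2^2$, the function $\Phi$ decays exponentially from its bounded value at time $1$. When $w$ is the identity, $J$ and $\Phi$ are unitarily invariant. $\square$

The next lemma reduces (B) to a localization property.

**Lemma III.2:** *Let $k\ge1$. If the $\Pi_\nu$ have a fixed rank $n$ and $\mathrm{Out}(\Pi_\nu)\to0$, then $\Pi_\nu\to0$ weakly.*

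*Proof:* Suppose that a subsequence tends weakly to $Z\ne0$. By (8), the commutators $[L_l,\Pi_\nu]$ are bounded. So, for $\psi\in\mathcal S$, the vectors $L_l\Pi_\nu\psi$ are bounded. The domain of $\mathbf a$ embeds compactly in $\mathcal H$, hence $\Pi_\nu\to Z$ strongly. Thus $Z$ is a projector of rank at most $n$, with range $Z\mathcal S$.

Moreover $L_l\Pi_\nu\psi\to L_lZ\psi$ weakly, with $L_l$ acting on distributions. Passing to the limit in $\Pi_\nu^\perp L_l\Pi_\nu\psi\to0$ shows that the range of $Z$ is invariant under $\mathbf a$ and $\mathbf b$. It therefore contains an eigenvector of $\mathbf a$, that is, a coherent state $|\alpha\rangle$, and all the vectors $\mathbf b^j|\alpha\rangle$. By Lemma II.2, $\mathbf b^j|\alpha\rangle$ is a polynomial in $\mathbf a^\dagger$ of degree exactly $jd$ applied to $|\alpha\rangle$. These vectors are linearly independent, a contradiction. $\square$

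## 4 Classification of polynomial frames

**Theorem IV.1:** *Let $U$ be a polynomial frame, with $k$ and $d$ as in Definition II.1, and let $\kappa,\kappa_c>0$.*

1. *If $k\le1$ and $H=0$, then (2) has an equilibrium with finite mean photon number. For fixed $\kappa$, these equilibria can be chosen to converge in trace norm to $U|0\rangle\langle0|U^\dagger$ as $\kappa_c\to0$.*
2. *If $k\ge2$ and $H=0$, there are $C,c>0$ such that the minimal solution satisfies, for every initial state,*
$$\mathrm{Tr}\rho(t)\le Ce^{-ct}. \tag{11}$$
*In particular there is no equilibrium.*
3. *If $k\ge2$ and $d>4$, then (11) holds under every admissible control, with $C,c$ depending only on $U,\kappa,\kappa_c$.*
4. *If $k=2$, $d=4$ and $\kappa_c/\kappa$ is small enough, then (2) has an equilibrium for some admissible polynomial Hamiltonian.*

Section 4.1 proves part 3, which contains part 2 for $d>4$. Section 4.2 proves part 2 for $d=4$. Section 4.3 proves parts 1 and 4.

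### 4.1 Escape under every control

The key fact is that an operator cannot nearly commute with both $\mathbf a$ and $\mathbf b$ while living far out in phase space.

**Lemma IV.2:** *Let $k\ge2$ and $d>4$. For $Y\in\mathcal V$, $1\le j\le k$ and $R\ge1$,*
$$\|1_{|x_j|>R}\,Y\|_2\le CR^{-1/6}\big(\|Y\|_2+\mathcal E(Y)^{1/2}\big).$$

*Proof:* By density and homogeneity, assume that $Y$ has finite rank and range in $\mathcal S$, and that $\|Y\|_2+\mathcal E(Y)^{1/2}=1$. Set $s_j=1/6$ if $j\in\{1,k\}$ and $m_j=2$, and set $s_j=1/4$ otherwise. Because $d>4$, no two adjacent indices both have exponent $1/6$. Define the finite number
$$M=\max_{1\le j\le k}\ \sup_{R>0}R^{s_j}\|1_{|x_j|>R}Y\|_2 .$$
We must bound $M$ independently of $Y$. Integrating the tail bound gives
$$\|(e^{itx_j}-1)Y\|_2^2\le\int_0^{2/|t|}2t^2R\,M^2R^{-2s_j}\,dR\le9M^2|t|^{2s_j}. \tag{12}$$

Represent $x_j$ as multiplication by $x$ and $x_{j+1}$ as $-i\partial_x$. By (3), $x_{j-1}=-e^{iW_j}x_{j+1}e^{-iW_j}$. Direct computation then gives
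$$e^{itx_{j+1}}e^{itx_{j-1}}=\exp\Big(i\int_0^tW_j'(x_j+t')\,dt'\Big), \tag{13}$$
$$e^{itx_{j+1}}e^{iux_{j-1}}e^{-itx_{j+1}}e^{-iux_{j-1}}=\exp\Big(i\int_0^t\!\!\int_0^uW_j''(x_j+t'-u')\,du'\,dt'\Big). \tag{14}$$

We will average these phases. Suppose that $\phi(0)=0$ and $\Omega\le|\phi'|\le2\Omega$ on $[0,\tau]$, with $\Omega\tau\ge2$. A change of variable gives
$$\frac1\tau\int_0^\tau|e^{i\phi(t)}-1|^2dt\ge1-\frac{\sin\Omega\tau}{\Omega\tau}\ge\frac12. \tag{15}$$
For large $|x|$, the values of $|W_j'|$ on $[x-1,x+1]$ lie between $c|x|^{m_j}$ and $2c|x|^{m_j}$ for a suitable $c$. The same holds for $|W_j''|$ with exponent $m_j-1$. Below, $R$ exceeds a constant independent of $Y$.

*Interior indices.* Let $1<j<k$. Apply (15) to the phase in (13), with $\tau=CR^{-m_j}\le1$, at each point $|x|>R$. Integrate against the spectral measure of $x_j$ in $YY^\dagger$, and bound the left side of (13) with (12). This gives
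$$\|1_{|x_j|>R}Y\|_2\le CM\tau^{1/6}\le CMR^{-1/3}.$$

*End indices.* For any unitaries $u_1,u_2$,
$$\|(u_1u_2u_1^{-1}u_2^{-1}-1)Y\|_2\le2\|[u_1,Y]\|_2+2\|(u_2-1)Y\|_2 .$$
Indeed, left multiplication by this group commutator is the group commutator of two Hilbert–Schmidt isometries, namely conjugation by $u_1$ and left multiplication by $u_2$.

For $j=1$, take $u_1=e^{iux_0}$ and $u_2=e^{itx_2}$, whose commutator is the inverse of (14). By (6) and (12), the right side above is at most $Cu+6Mt^{s_2}$. Choose $u=\tau^{s_2}$ with $\tau^{1+s_2}=CR^{-(m_1-1)}$, and average over $t\in[0,\tau]$ using (15). We obtain
$$\|1_{|x_1|>R}Y\|_2\le C(1+M)\,R^{-(m_1-1)s_2/(1+s_2)} .$$
If $m_1=2$, then $s_2=1/4$ and the exponent is $1/5$, which exceeds $s_1=1/6$. If $m_1\ge3$, the exponent is at least $2/7$, which exceeds $s_1=1/4$. The index $j=k$ is treated in the same way, with the roles of $t$ and $u$ exchanged.

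In every case, $R^{s_j}\|1_{|x_j|>R}Y\|_2\le C(1+M)R^{-1/30}$. Choose $R_1\ge1$ so that this is at most $(1+M)/2$ for $R\ge R_1$. For $R\le R_1$ the left side is at most $R_1^{1/4}$. Hence $M\le R_1^{1/4}$. $\square$

*Proof of Theorem IV.1, part 3:* Let $F_R=1_{|x_1|\le R}\,1_{|x_2|\le R}$. As $(x_1,x_2)$ is a canonical pair, $\|F_R\|_2=2R/\sqrt{2\pi}\le R$. Lemma IV.2 gives
$$\|Y-F_RY\|_2\le CR^{-1/6}\big(\|Y\|_2+\mathcal E(Y)^{1/2}\big). \tag{16}$$
If $\|Y\|\le1$, then $\|F_RY\|_2\le R$. Taking $R=\|Y\|_2/2$ when this is at least one yields
$$\mathcal E(Y)\ge c\|Y\|_2^{7/3}-C\qquad(\|Y\|\le1). \tag{17}$$
With (7), this is (A) for all admissible Hamiltonians, with $w$ the identity.

Suppose (B) fails along a sequence $\Pi_\nu$. By (8) and (16), $\|F_R\Pi_\nu\|_2\ge\frac12$ for some fixed $R$. But Lemma III.2 gives $\|F_R\Pi_\nu\|_2^2=\mathrm{Tr}(F_R^\dagger F_R\Pi_\nu)\to0$. So (B) holds, and Proposition III.1 applies. $\square$

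### 4.2 Two cubic gates

Let $k=2$, $d=4$ and $H=0$. Write $x=x_1$, $y=x_2$, $z=(x,y)$, and let $g_j\ne0$ be the leading coefficient of $W_j'$. Let $\sigma(z)$ be the Weyl symbol of $Y$ in the pair $(x,y)$, so that $2\pi\|Y\|_2^2=\int\sigma^2$.

Left and right multiplication by $x$ act on symbols as $x\pm\frac i2\partial_y$, and those by $y$ act as $y\mp\frac i2\partial_x$. For a real polynomial $\ell$ of degree at most two, $[\ell,Y]$ has symbol $iX_\ell\sigma$. Here $X_\ell=\ell_x\partial_y-\ell_y\partial_x$ is a divergence-free field with affine coefficients. We have
$$\mathcal D[\mathbf a]^*Y=-\tfrac14\big([Q,[Q,Y]]+[P,[P,Y]]\big)+\tfrac i2(QYP-PYQ)+\tfrac12Y .$$
Replacing $(Q,P)$ by $(x_0,x_1)$ in $QYP-PYQ$ changes it only by a commutator with a real linear combination of $x_0,x_1$. Substitute $x_0=W_1'(x)-y$, and do the same for $\mathbf b$ with $x_3=W_2'(y)-x$. The result is
$$\mathcal L^*=\sum_{i=1}^4X_{\ell_i}^2+v+\tfrac A4\partial_x^3+\tfrac B4\partial_y^3-\tfrac\gamma2z\cdot\nabla+X_{\ell_0},\qquad v=Ay^2\partial_x+Bx^2\partial_y, \tag{18}$$
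with $A=-\kappa g_2/2$ and $B=-\kappa_cg_1/2$. All $\ell_i$ have degree at most two, with
$$(\ell_1,\ell_2)=\tfrac{\sqrt{\kappa_c}}2(Q,P),\qquad(\ell_3,\ell_4)=\tfrac{\sqrt\kappa}2(UQU^\dagger,UPU^\dagger).$$
In particular $\|\nabla\sigma\|^2\le C\sum_{i=1}^4\|X_{\ell_i}\sigma\|^2$. The flow of $v$ blows up as soon as $AB\neq0$, and we build a weight that increases along it.

*Proof of Theorem IV.1, part 2, for $d=4$:* We check (A) and then (B).

*The weight.* Put $\xi=\mathrm{sgn}(A)x+\mathrm{sgn}(B)y$ and $h=Ay^3-Bx^3$. Then $v\xi=|A|y^2+|B|x^2$ and $vh=0$. The functions $\xi$ and $h$ vanish together only at the origin, so $\varrho=(\xi^6+h^2)^{1/6}$ is comparable to $|z|$.

Let $w_0$ be smooth and equal to $\xi(\varrho^{-1}-\varrho^{-3/2})$ for $\varrho\ge3$. Then $|\partial^\alpha w_0|\le C_\alpha(1+|z|)^{-|\alpha|}$. For $\varrho\ge3$, with $s=\xi^6/\varrho^6\in[0,1]$,
$$vw_0=(v\xi)\big[\varrho^{-1}(1-s)+\varrho^{-3/2}(\tfrac32s-1)\big]\ge\tfrac12(v\xi)\varrho^{-3/2}\ge c|z|^{1/2}.$$
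Let $w$ multiply symbols by $1+\epsilon w_0$, with $\epsilon>0$ small.

*Condition (A).* For Schwartz symbols, integration by parts gives
$$2\!\int\! w\sigma X_\ell^2\sigma=-2\!\int\! w(X_\ell\sigma)^2+\!\int\!(X_\ell^2w)\sigma^2,\qquad 2\!\int\! w\sigma\,v\sigma=-\!\int\!(vw)\sigma^2,$$
$$2\!\int\! w\sigma\,\partial^3\sigma=3\!\int\!(\partial w)(\partial\sigma)^2-\!\int\!(\partial^3w)\sigma^2,\qquad\partial\in\{\partial_x,\partial_y\}.$$
The functions $X_\ell^2w$ are bounded, and the affine fields in (18) contribute $O(\int\sigma^2)$. For small $\epsilon$, the terms $\int(\partial w)(\partial\sigma)^2$ are absorbed by the diffusion. Thus
$$2\langle wY,\mathcal L^*Y\rangle\le C\|Y\|_2^2-c\,\mathcal Q(\sigma),\qquad\mathcal Q(\sigma)=\int\big(|\nabla\sigma|^2+|z|^{1/2}\sigma^2\big). \tag{19}$$

Left multiplication by $L_l$ is a quadratic polynomial in $z$ and $\nabla$. Its commutator $R_l$ with $w$ is therefore a first-order operator with bounded coefficients. Hence $w$ is bounded on $\mathcal V$, and
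$$\langle wY,KY+YK\rangle=\textstyle\sum_l\mathrm{Re}\langle L_l(wY),L_lY\rangle\ge-\frac12\sum_l\|R_lY\|_2^2\ge-C\int(\sigma^2+|\nabla\sigma|^2).$$
Now $\mathcal L_r^*Y=r\mathcal L^*Y-(1-r)(KY+YK)$. So (19) holds for $\mathcal L_r^*$ when $r$ is close to $1$, with new constants. It extends to $\mathcal V$ by density and Fatou's lemma.

For $R\ge1$, the Gaussian $\phi_R=\pi^{-1}R^2e^{-R^2|z|^2}$ is the Wigner function of $(1-q)q^{\hat n}$. Here $\hat n$ is the number operator of $(x,y)$ and $q=(1-R^2)/(1+R^2)$. This operator has trace norm $R^2$, so $|\sigma*\phi_R|\le R^2\|Y\|$. Also $\|\sigma-\sigma*\phi_R\|\le CR^{-1}\|\nabla\sigma\|$. Splitting the plane at $|z|=R$ gives
$$\|Y\|_2\le CR^{-1/4}\mathcal Q(\sigma)^{1/2}+CR^3\|Y\|.$$
For $\|Y\|\le1$, take $R^3$ to be a small multiple of $\|Y\|_2$. Then $\mathcal Q(\sigma)\ge c\|Y\|_2^{13/6}-C$, which proves (A).

*Condition (B).* Suppose it fails along $\Pi_\nu$, with symbols $\sigma_\nu$. By (3), (6) and (8), the commutators of $\Pi_\nu$ with $x,y,x^2,y^2$ are bounded in Hilbert–Schmidt norm. So $\sigma_\nu$, $x\partial_y\sigma_\nu$ and $y\partial_x\sigma_\nu$ are bounded in $L^2$. On a unit square contained in $\{|x|\ge R\}$,
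$$\int_{\rm square}\sigma_\nu^2\le2\int_{|x|\ge R}|\sigma_\nu\,\partial_y\sigma_\nu|\le C/R. \tag{20}$$
The same bound holds in $\{|y|\ge R\}$.

Let $\hat a=(x+iy)/\sqrt2$. Let $e_\nu$ be a unit eigenvector of $\Pi_\nu\hat a\Pi_\nu$ in the range of $\Pi_\nu$, with eigenvalue $\zeta_\nu$. Then $\|(\hat a-\zeta_\nu)e_\nu\|\le\|[\hat a,\Pi_\nu]\|\le C$. With $\tau_\zeta=2^{-(\hat a-\zeta)^\dagger(\hat a-\zeta)}$, Jensen's inequality gives
$$\mathrm{Tr}(\Pi_\nu\tau_{\zeta_\nu})\ge2^{-C^2}.$$
The symbol of $\tau_\zeta$ is a fixed Gaussian centred at $\sqrt2\,\zeta$, so (20) forces the $\zeta_\nu$ to be bounded. The $\tau_{\zeta_\nu}$ are then precompact in trace norm. Lemma III.2 gives $\mathrm{Tr}(\Pi_\nu\tau_{\zeta_\nu})\to0$, a contradiction.

Proposition III.1 now applies to the family $\{H=0\}$. $\square$

### 4.3 Frames with an equilibrium

We use two standard facts on Weyl quantization [19, Chapter IV].

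- Call a real polynomial symbol *quasi-elliptic* if it is $c_1x^{2m}+c_2y^{2m'}$, with $c_1,c_2>0$, plus monomials $x^iy^j$ with $i/2m+j/2m'<1$. Its quantization is essentially self-adjoint on $\mathcal S$, with compact resolvent and eigenvectors in $\mathcal S$.
- A real polynomial with positive definite top-degree part has a quantization that is bounded below.

**Lemma IV.3:** *Let $H$ be an admissible polynomial. Let $\Lambda\ge1$ be quasi-elliptic in some pair of Lemma II.2, or in $(Q,P)$. Suppose that on $\mathcal S$ we have $K\le C\Lambda$ and $\mathcal L^*\Lambda\le C_0-c_0\Lambda$, with $c_0>0$. Then there is an equilibrium with $\mathrm{Tr}(\Lambda\rho)\le C_0/c_0$.*

*Proof:* Let $\phi_j$ be the eigenvectors of $\Lambda$, with increasing eigenvalues $\lambda_j$, and let $E_n$ project onto the first $n$. On the range of $E_n$, the map
$$\rho\mapsto E_n(\mathcal L\rho)E_n+f(\rho)|\phi_1\rangle\langle\phi_1|,\qquad f(\rho)=\textstyle\sum_l\mathrm{Tr}(E_n^\perp L_l\rho L_l^\dagger),$$
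is a Lindblad generator. It thus has an equilibrium $\rho_n$. Testing its equation against $\Lambda$ gives
$$c_0\mathrm{Tr}(\Lambda\rho_n)+(\lambda_{n+1}-\lambda_1)f(\rho_n)\le C_0 .$$
So $f(\rho_n)\to0$, and a subsequence converges in trace norm to a state $\rho$ with $\mathrm{Tr}(\Lambda\rho)\le C_0/c_0$. This state satisfies $\langle\phi_i,(\mathcal L\rho)\phi_j\rangle=0$. The $\phi_j$ span a dense subspace of $\mathcal K$, so Lemma II.3(b) applies. $\square$

*Proof of Theorem IV.1, part 1:* On Weyl symbols in its own pair of quadratures, a loss dissipator acts as $-\frac12z\cdot\nabla$ plus terms that lower the degree. For $k=0$ we can therefore take $\Lambda=1+\mathbf N$.

For $k=1$, write $x=x_1$, $y=x_2$ and $m=m_1$, and let $g$ be the leading coefficient of $W_1'$. Give weight $1$ to $x$ and weight $m$ to $y$ and $x_0$. Modulo lower weights, $y=gx^m-x_0$, and $\mathcal L^*$ acts as the derivation
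$$x\mapsto-\tfrac\gamma2x,\qquad y\mapsto-\tfrac\gamma2y-\tfrac{m-1}2\kappa_cg\,x^m .$$
For $\Lambda=1+y^2+mg^2x^{2m}$, the top-weight part of $\mathcal L^*\Lambda$ is
$$-\gamma y^2-\tfrac{m-1}2\kappa_cg\,(x^my+yx^m)-\gamma m^2g^2x^{2m}\le-\tfrac{3\gamma}4(\Lambda-1),$$
by Cauchy–Schwarz. The remaining terms are combinations of $x^j$ with $j<2m$ and of $x^jy+yx^j$ with $j<m$. As forms, they are bounded by $\delta\Lambda+C_\delta$ for any $\delta>0$. Since $K$ and $\mathbf N$ are bounded by $C\Lambda$, Lemma IV.3 gives an equilibrium with finite mean photon number.

The bound on $\mathrm{Tr}(\Lambda\rho)$ is uniform for $\kappa_c\le\kappa$. The equilibria are therefore precompact in trace norm, and every limit point as $\kappa_c\to0$ solves $\mathcal D[\mathbf b]\rho=0$ weakly. In the basis $U|n\rangle$ this gives $(n+1)\rho_{n+1,n+1}=n\rho_{n,n}$, which forces $\rho=U|0\rangle\langle0|U^\dagger$. $\square$

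*Proof of Theorem IV.1, part 4:* In the notation of (18), take
$$H=\ell_0+\tfrac13(Bx^3-Ay^3).$$
It is admissible because, by (3), the norm of $\mathcal K$ controls $\|x\psi\|$, $\|y\psi\|$, $\|x^2\psi\|$ and $\|y^2\psi\|$. It cancels $v$ and $X_{\ell_0}$, and leaves
$$\mathcal L^*=\textstyle\sum_{i=1}^4X_{\ell_i}^2-\frac\gamma2z\cdot\nabla+\frac A3\partial_x^3+\frac B3\partial_y^3 .$$
Modulo lower degrees,
$$\mathcal L^*x^4=-2\gamma x^4+C_2\kappa\,x^2y^2,\qquad\mathcal L^*y^4=-2\gamma y^4+C_1\kappa_c\,x^2y^2,$$
where $C_1,C_2>0$ depend only on $U$. Let $\Lambda=1+C_1\kappa_cx^4+C_2\kappa y^4$. If $C_1C_2\kappa\kappa_c\le\gamma^2$, which holds for small $\kappa_c/\kappa$, then $-\mathcal L^*\Lambda-\frac\gamma2\Lambda$ has a positive definite top-degree part. It is thus bounded below, and Lemma IV.3 applies. $\square$

## 5 Application: what the truncated equation predicts

Take $H=0$, and let $\mathbf P_{\bar n}$ project onto $|0\rangle,\dots,|\bar n\rangle$. Following [4, Proposition V.4], the truncated equation is (2) with $\mathbf a,\mathbf b$ replaced by $\mathbf P_{\bar n}\mathbf a\mathbf P_{\bar n}$ and $\mathbf P_{\bar n}\mathbf b\mathbf P_{\bar n}$.

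**Theorem V.1:** *Let $k\ge2$, $H=0$ and $\kappa,\kappa_c>0$.*

1. *For every $\bar n\ge d$, the truncated equation converges globally to a full-rank equilibrium $\rho_{\bar n}$.*
2. *$\mathrm{Tr}(\mathbf N^d\rho_{\bar n})\to\infty$ as $\bar n\to\infty$.*
3. *If $k=2$ and $d>4$, as in (1), no nonzero positive trace-class operator solves $\mathcal L\rho=0$ entrywise in the Fock basis. In this case every matrix element of $\rho_{\bar n}$ tends to zero.*

Part 3 also shows that, for these frames, the absence of an equilibrium does not come from choosing the minimal solution.

*Proof:* 1. An equilibrium exists in finite dimension, and its support is invariant under the jump operators. The nonzero invariant subspaces of the truncated $\mathbf a$ are the ranges of the $\mathbf P_j$. If $j<\bar n$, put $i=\max(0,j+1-d)$. Then $i\le j<i+d\le\bar n$, and $\langle i+d|\mathbf b|i\rangle\neq0$ by Lemma II.2. So the support is the whole space, and [4, Theorem V.5] gives global convergence.

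2. Each entry of the truncated equation agrees with that of (2) for large $\bar n$. Hence every weak limit point of the $\rho_{\bar n}$ is a positive trace-class entrywise solution of $\mathcal L\rho=0$. If $\mathrm{Tr}(\mathbf N^d\rho_{\bar n})$ were bounded along a subsequence, such a limit point would have trace one and $\mathrm{Tr}(K\rho)<\infty$. By Lemma II.3(b) it would be an equilibrium, contradicting Theorem IV.1.

3. It suffices to prove the first assertion. Let $\rho\ne0$ be a solution. In the pair $(x_1,x_2)$, the symbol of $K$ is quasi-elliptic, with leading part $c_1x_1^{2m_1}+c_2x_2^{2m_2}$. Finite combinations of Fock states are dense in $\mathcal S$, so they form a core for $K$. Thus
$$2\,\mathrm{Re}\langle K\phi,\rho\phi\rangle=\textstyle\sum_l\langle L_l^\dagger\phi,\rho L_l^\dagger\phi\rangle\qquad(\phi\in D(K)). \tag{21}$$

We first show that a unit eigenvector $e$ of $\rho$ with eigenvalue $\lambda>0$ lies in $\mathcal K$. Take $\phi=(1+\epsilon K)^{-1}e$ and put
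$$\Delta=\langle K\phi,e\rangle=\langle K\phi,\phi\rangle+\epsilon\|K\phi\|^2 .$$
Then (21) reads
$$2\lambda\Delta=2\epsilon\langle K\phi,\rho K\phi\rangle+\textstyle\sum_l\langle L_l^\dagger\phi,\rho L_l^\dagger\phi\rangle .$$
Suppose that $\Delta\to\infty$ as $\epsilon\downarrow0$. The vectors $\sqrt{\epsilon/\Delta}\,K\phi$ and $L_l^\dagger\phi/\sqrt\Delta$ are bounded, and testing against $\mathcal S$ shows that they tend weakly to zero. As $\rho$ is compact, the right side is $o(\Delta)$, which is impossible. So $e\in\mathcal K$. The spectral theorem then gives $\phi\to e$ in $\mathcal K$ and $\epsilon\|K\phi\|^2\to0$, whence
$$\textstyle\lambda\sum_l\|L_le\|^2=\sum_l\langle L_l^\dagger e,\rho L_l^\dagger e\rangle. \tag{22}$$

Let $(e_i,\lambda_i)$ be a complete eigenbasis of $\rho$. Put $q_{ij}=\sum_l|\langle e_i,L_le_j\rangle|^2$, which is defined whenever $\lambda_i$ or $\lambda_j$ is positive. For $\lambda_i>0$, (4) and (22) give
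$$\textstyle\sum_j(q_{ij}-q_{ji})=\gamma,\qquad\sum_jq_{ij}(\lambda_i-\lambda_j)=\gamma\lambda_i .$$
Fix $0<\delta<\epsilon$. Let $F$ vanish on $[0,\delta]$ and satisfy $F''(s)=1_{[\delta,\epsilon]}(s)/s$. Multiply the first identity by $F(\lambda_i)$ and the second by $F'(\lambda_i)$, sum over the finitely many $i$ with $\lambda_i>\delta$, and subtract:
$$\sum_{i,j}q_{ij}\big[F(\lambda_j)-F(\lambda_i)-F'(\lambda_i)(\lambda_j-\lambda_i)\big]=\gamma\sum_i\big(\min(\lambda_i,\epsilon)-\delta\big)_+ .$$
Let $\mu_i$ be the point of $[\delta,\epsilon]$ nearest to $\lambda_i$. The bracket is at least
$$\mu_j\log(\mu_j/\mu_i)-\mu_j+\mu_i\ge(\sqrt{\mu_j}-\sqrt{\mu_i})^2 .$$
So the finite-rank operator $Y=\epsilon^{-1/2}\sum_i(\sqrt{\mu_i}-\sqrt\delta)|e_i\rangle\langle e_i|$ satisfies $\|Y\|\le1$ and
$$\mathcal E(Y)\le\gamma\,t_\epsilon,\qquad t_\epsilon=\textstyle\sum_i\min(\lambda_i/\epsilon,1).$$
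As $\delta\to0$ we have $\|Y\|_2^2\to t_\epsilon$, so (17) gives $c\,t_\epsilon^{7/6}\le\gamma t_\epsilon+C$. Hence $t_\epsilon$ is bounded. Letting $\epsilon\to0$ shows that $\rho$ has finite rank.

Let $\Pi$ project onto the support of $\rho$. Summing (22) over the support gives $\sum_{i,l}\lambda_i\|\Pi^\perp L_le_i\|^2=0$. Thus $\mathrm{Out}(\Pi)=0$, contradicting (B). $\square$

**Remark V.2:** The instability is invisible to all orders in $\kappa_c$. Starting from $\rho^{(0)}=U|0\rangle\langle0|U^\dagger$, the recursion $\kappa\mathcal D[\mathbf b]\rho^{(j+1)}=-\mathcal D[\mathbf a]\rho^{(j)}$ can be solved by traceless finite matrices in the basis $U|n\rangle$. The sum $Z=\sum_{j<p}\kappa_c^j\rho^{(j)}$ has $\mathcal LZ=O(\kappa_c^p)$ in trace norm. Arguing as in Lemma II.3(b), the uncontrolled solution starting at $\rho^{(0)}$ satisfies
$$\mathrm{Tr}\rho(t)\ge1-C_p(\kappa_c+t\kappa_c^p)$$
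for fixed $U,\kappa$ and $\kappa_c\le1$. The lifetime of the target therefore exceeds every power of $1/\kappa_c$.

## 6 Conclusion

A reservoir obtained by conjugating a damped mode with a polynomial frame keeps an equilibrium under photon loss exactly when the frame has depth at most one. At greater depth the minimal solution explodes at every positive loss rate. For weak loss, an admissible Hamiltonian can restore an equilibrium exactly when the frame consists of two cubic gates. The global convergence theorem of [4] still applies to all large truncations of these explosive equations. Passing from it to the full Fock space therefore requires an independent energy bound, even when the reservoir alone is as stable as pure loss.

We have not estimated the constants in (11), and Remark V.2 shows that the escape is very slow for weak loss. For depth at most one we proved existence of an equilibrium and its closeness to the target, but not global convergence. The complete escape of the truncated equilibria is proved only for depth two with $d>4$. Frames containing several Kerr gates, and frames on several modes, remain open.
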